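\documentclass[10pt]{article}
\usepackage{indentfirst,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{\bf The minimal rate of scheduled observations for almost sure exponential stabilization of linear systems by symmetric $\alpha$-stable noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} Given an unstable linear system $\dot x=Ax$ of any dimension, we determine how many observations per unit time are needed to stabilize it by pure noise. The controlled system is $dx(t)=Ax(t)dt+Bu_k\,dL(t)$ on $(t_k,t_{k+1}]$. Here $L$ is a symmetric $\alpha$-stable process with $1<\alpha\le2$, the times $t_k$ are fixed in advance, and $u_k$ is any function of the past up to $t_k$. We prove that almost sure exponential stabilization is possible at average observation rate $r$ if and only if $(A,B)$ is stabilizable and
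$r>C^{-1}\max_V \tr(A^\top|_V)/\dim(B^\top V)$.
The maximum is over the $A^\top$-invariant subspaces with $B^\top V\neq0$, and $C=-\inf_b\E\log|1+bL(1)|$, which is $0.2453\ldots$ for Brownian motion. We also find the optimal sample Lyapunov exponent at every rate. Both formulas remain valid for centred skewed stable noise when $B$ has rank one or full row rank. For symmetric noise, one input and at least two unstable modes, equidistant observations are strictly suboptimal.

\section{Introduction}

Noise can do the work of a controller. For $\theta>0$ and a Brownian motion $W$, the solution of $dx=\theta x\,dt+bx\,dW$ decays almost surely once $b^2>2\theta$, although its mean still grows like $e^{\theta t}$. Stabilization by noise in several dimensions goes back to Arnold et al.\ \cite{ACW} and Mao \cite{Mao94}.

A practical controller sees the state only at discrete times, and each observation has a cost. Mao \cite{Mao16} showed that stabilization by Brownian noise survives if $x(t)$ in the noise term is replaced by the last sample $x(\lfloor t/\tau\rfloor\tau)$ and $\tau$ is small. Sun et al.\ \cite{Sun} obtained high-probability results for general nonlinear systems. These bounds on $\tau$ are only sufficient. Recently, Wen et al.\ \cite{Wen} found the exact threshold for the scalar Brownian equation with a fixed gain and equidistant samples.

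For heavy-tailed noise, Zhang \cite{Zhang} studied the scalar equation driven by a general $\alpha$-stable process, again for small $\tau$. Zhang et al.\ \cite{ZLS} gave sufficient stability criteria in several dimensions without sampling. Behind all this work is the question of how rarely a system can be observed if the gain and the observation times are chosen as well as possible. We study it for
\begin{equation}\label{model}
dx(t)=Ax(t)\,dt+Bu_k\,dL(t),\qquad t_k<t\le t_{k+1},\qquad x(0)=x_0\in\R^n,
\end{equation}
where $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, and the times $t_k$ are deterministic. The noise $L$ is a scalar L\'evy process with respect to a filtration $\{\mathcal F_t\}$, with
\[
\E e^{i\vartheta L(t)}=\exp\Big\{-t|\vartheta|^\alpha\Big(1-i\beta\operatorname{sgn}(\vartheta)\tan\frac{\pi\alpha}2\Big)\Big\},\qquad 1<\alpha\le2,\quad |\beta|\le1 .
\]
For $\alpha=2$ we take $\beta=0$, and $L=\sqrt2\,W$. The location parameter is zero, so the control has no drift. The scalar models of \cite{Mao16,Wen}, and that of \cite{Zhang} with zero location, are the case $t_k=k\tau$, $u_k=bx(t_k)$.

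Put
\begin{equation}\label{Lambda}
C=-\inf_{b\in\R}\E\log|1+bL(1)|,\qquad
\Lambda(r)=\max_V\frac{\tr(A^\top|_V)-rC\dim(B^\top V)}{\dim V},
\end{equation}
where $V$ runs over the nonzero $A^\top$-invariant subspaces of $\R^n$. Suppose that
\begin{equation}\label{H}
\beta=0,\qquad\text{or}\qquad \rank B\in\{1,n\}.
\end{equation}
Theorem \ref{main} shows that $\Lambda(r)$ is the infimum of the sample Lyapunov exponents that can be guaranteed with $r$ observations per unit time. The lower bound covers all causal controllers, including nonlinear ones with memory. Linear feedback with clustered observations comes arbitrarily close to it. Corollary \ref{cor} gives the minimal stabilizing rate. For a stabilizable single-input system it is $h(A)/C$, where $h(A)$ is the sum of the positive real parts of the eigenvalues of $A$. Theorem \ref{equi} shows that, for $\beta=0$, equidistant sampling cannot approach this single-input rate if there are two or more unstable modes. The loss can be an arbitrarily large factor.

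The constant $C$ is the Shannon control capacity of Ranade and Sahai \cite{RS}, who solved the scalar discrete-time problem. The quantity $h(A)$ is familiar from the data-rate theorems \cite{NE,TM} and from control over fading channels \cite{Elia}. Vector systems with control-dependent noise have mostly been studied in mean square. For periodically sampled systems with a drift in the control, Cheng and Chen \cite{CC} give a Riccati criterion. Mean-square criteria do not apply to \eqref{model}, because the control can only increase the second moment. We know of no earlier exact minimal rate for \eqref{model} with $n\ge2$, even for Brownian motion.

The main difficulty is the lower bound for several inputs. While $u_k$ is held, the drift spreads the noise out of the range of $B$, possibly over all of $\R^n$. We must show that one observation is nevertheless worth at most $C\rank B$ in logarithmic volume, with exactly the scalar constant. This follows from a sharp logarithmic inequality for stable vectors (Lemma \ref{stable}) and a domination result for their spectral measures (Lemma \ref{dom}).

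\section{Preliminaries}

In this section we fix the terminology and prove three facts about stable laws. We write $|x|_P=(x^\top Px)^{1/2}$ and $a^-=\max(-a,0)$, and $s(A)$ is the largest real part of an eigenvalue of $A$. Throughout, $q=e^{-2C}$.

\begin{definition}
A \emph{schedule} is a deterministic sequence $0=t_0<t_1<\cdots$ tending to infinity. Its \emph{rate} is $\liminf_k k/t_k$. A \emph{feedback} is any sequence of $\mathcal F_{t_k}$-measurable vectors $u_k\in\R^m$. Put $\chi(x)=\limsup_{t\to\infty}t^{-1}\log|x(t)|$. A schedule is \emph{stabilizing} if for every $x_0$ some feedback gives $\chi(x)<0$ a.s.
\end{definition}

Let $V\ne0$ be $A^\top$-invariant, and let the columns of $U$ be an orthonormal basis of $V$. Put $A_V=U^\top AU$ and $B_V=U^\top B$. Then $U^\top A=A_VU^\top$, so $y=U^\top x$ solves \eqref{model} for the pair $(A_V,B_V)$, and $\chi(x)\ge\chi(y)$. Also $\tr A_V=\tr(A^\top|_V)$ and $\rank B_V=\dim(B^\top V)$. These numbers take finitely many values, so the maximum in \eqref{Lambda} exists.

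We use the standard notation $S_\alpha(s,\beta',0)$ for stable laws with scale $s\ge0$. If $f$ is a bounded measurable real function, then $\int_0^\tau f\,dL\sim S_\alpha(\|f\|_\alpha,\beta',0)$ with $|\beta'|\le|\beta|$ (see \cite[Chapter 3]{ST}). The first lemma adapts \cite[Lemma 3.7, arXiv version]{RS} to stable vectors.

\begin{lemma}\label{var}
There is $c_0=c_0(\alpha)$ such that for all $\zeta\sim S_\alpha(s,\beta',0)$ and $a\in\R$ with $|a|+s>0$,
\begin{equation}\label{L2}
\E\big(\log|a+\zeta|-\log(|a|+s)\big)^2\le c_0 .
\end{equation}
Moreover, for $z\in\R^d\setminus\{0\}$ and bounded measurable $f:[0,\tau]\to\R^d$, the variance of $\log|z+\int_0^\tau f\,dL|$ is bounded by a constant depending only on $\alpha$ and $d$.
\end{lemma}

\begin{proof}
Normalize $|a|+s=1$. The densities and first absolute moments of $S_\alpha(1,\beta',0)$ are bounded by a constant $c_1$ independent of $\beta'$. This controls the upper tail in \eqref{L2}. Let $\varepsilon\le1/4$. If $s\ge\sqrt\varepsilon$, then $\mathbb P(|a+\zeta|\le\varepsilon)\le2c_1\sqrt\varepsilon$. Otherwise $|a|\ge1/2$, and this probability is at most $\mathbb P(|\zeta|\ge1/4)\le4c_1\sqrt\varepsilon$. Hence \eqref{L2} holds. For the second assertion, note that $\log|y|$ differs from $\max_i\log|y_i|$ by at most $\frac12\log d$, and apply \eqref{L2} to each coordinate that is not a.s.\ zero.
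\end{proof}

For a bounded measurable $f:[0,\tau]\to\R^d$ that is not a.e.\ zero, define
\[
\Sigma(f)=\int_0^\tau ff^\top|f|^{\alpha-2}\,ds\Big/\int_0^\tau|f|^\alpha\,ds ,
\]
with integrand zero where $f=0$. This matrix is positive semidefinite and has trace one. Let $S$ be the subordinator with $\E e^{-\lambda S(t)}=e^{-t(2\lambda)^{\alpha/2}}$, so that $S(t)=2t$ if $\alpha=2$. Put $Q_f=\int_0^\tau ff^\top dS$. The next lemma is a form of the classical conditionally Gaussian representation of symmetric stable laws.

\begin{lemma}\label{mix}
Let $\beta=0$. Then $\int_0^\tau f\,dL$ has the law of a vector that is $N(0,Q_f)$ given $S$. Moreover, $\tr Q_f>0$ a.s., and
$\E[\,Q_f/\tr Q_f\mid \tr Q_f\,]=\Sigma(f)$.
\end{lemma}

\begin{proof}
For $Y\ge0$ we have $\E e^{-\tr(YQ_f)}=\exp\{-\int_0^\tau(2f^\top Yf)^{\alpha/2}ds\}$. Taking $Y=\vartheta\vartheta^\top/2$ identifies the characteristic functions. Taking $Y=\lambda I$ and $\lambda\to\infty$ shows that $\tr Q_f>0$ a.s. Differentiation in $Y$ at $Y=\lambda I$ shows that $\E[Q_fe^{-\lambda\tr Q_f}]$ is a multiple of $\Sigma(f)$. By taking traces, we get
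\[
\E\big[(Q_f-\Sigma(f)\tr Q_f)\,e^{-\lambda\tr Q_f}\big]=0,\qquad\lambda>0 .
\]
The uniqueness of Laplace transforms gives the conditional expectation.
\end{proof}

Let $G(\sigma)=\E\log|1+\sigma g|$, where $g$ is standard normal.

\begin{lemma}\label{cap}
(i) We have $0<C<\infty$, and $\E\log|1+\zeta|\ge-C$ whenever $\zeta\sim S_\alpha(s,\beta',0)$ with $|\beta'|\le|\beta|$.

(ii) If $\beta=0$, then $C\le-\min G=0.2453\ldots<1/4$, with equality in the first inequality for $\alpha=2$.
\end{lemma}

\begin{proof}
(i) By \eqref{L2}, $C<\infty$. For $y\neq 0$, the integrals $\int_0^R(\cos t-\cos ty)\,dt/t$ are bounded in modulus by $2|\log|y||$ and tend to $\log|y|$ as $R\to\infty$. Hence
\[
\E\log|1+\zeta|=\Psi(w):=\Re\int_0^\infty e^{it}\big(1-e^{-wt^\alpha}\big)\frac{dt}t,\qquad w=s^\alpha\Big(1-i\beta'\tan\frac{\pi\alpha}2\Big).
\]
The function $\Psi$ is harmonic for $\Re w>0$. The values of $w$ with $|\beta'|\le|\beta|$ form a sector. Its boundary rays correspond to $\zeta=bL(1)$, so $\Psi\ge-C$ on them. By \eqref{L2}, within the sector $\Psi\to0$ at the origin and $\Psi\to\infty$ at infinity. The minimum principle gives $\Psi\ge-C$ in the sector.

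For real $w>0$, rotate the path of integration to $\arg t=\pi/4$. There $|1-e^{-wt^\alpha}|\le w|t|^\alpha$. Dominated convergence gives $\Psi(w)/w\to\Gamma(\alpha)\cos(\pi\alpha/2)<0$ as $w\downarrow0$. Thus $C>0$.

(ii) Lemma \ref{mix} gives $C\le-\min G$, with equality for $\alpha=2$. Let $D(y)=e^{-y^2}\int_0^ye^{t^2}dt$ be Dawson's integral and $\gamma$ be Euler's constant. The function $y\mapsto\E\log|y+g/\sqrt2|$ has value $-\gamma/2-\log2$ at zero and derivative $2D(y)$. With $y=1/(\sqrt2\sigma)$ we obtain
\[
-G(\sigma)=\frac\gamma2+\log(2y)-2\int_0^yD(t)\,dt=\frac\gamma2+\log(2y)-\Big(y^2-\frac{y^4}3+\frac{4y^6}{45}-\frac{2y^8}{105}+\cdots\Big).
\]
The derivative in $y$ is $D'(y)/y$. So the maximum is at the unique positive critical point $y_0=0.92413\ldots$ of $D$ (see \cite[Section 7.1]{AS}). There $\gamma/2+\log(2y_0)<0.9029$, and the four displayed terms of the alternating series sum to more than $0.6561$. Thus $-\min G<0.247$. Further terms give the stated value.
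\end{proof}

\section{Almost sure exponential stabilization}

We first bound what one observation can achieve. We then prove the main theorem and compare it with equidistant sampling.

\begin{lemma}\label{gauss}
Let $\zeta\sim N(0,Q)$ in $\R^d$, with $\sigma^2=\tr Q>0$. Let $|z|=1$ and $p=1-z^\top Qz/\sigma^2$. Then
\[
\E\log|z+\zeta|\ge(1-p)\,G(\sigma)+0.3\,p\,G(\sigma)^- .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to an ellipse.} Let $Y_j$ be the coordinates of $\zeta$ in an orthonormal basis of $z^\perp$ in which they are uncorrelated. The average of $(\sum_j\pm Y_j)^2$ over all signs is $\sum_jY_j^2$. By concavity of the logarithm, it suffices to treat the complex Gaussian variables $z^\top\zeta+i\sum_j\pm Y_j$, with $z$ replaced by $1$. Each of them has the same $\sigma$ and $p$.

Such a variable is a real-linear image of a standard planar Gaussian vector. Condition on the radius of that vector. Then $\zeta=ae^{i\phi}+be^{-i\phi}$, with $\phi$ uniform and $a,b\in\mathbb C$, and we may assume $|a|\ge|b|$. The quantity $v=\E_\phi|\zeta|^2=|a|^2+|b|^2$ is exponentially distributed with mean $\sigma^2$, and
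\[
pv=\E_\phi(\Im\zeta)^2=v/2-\Re(ab).
\]
Put $J=\E_\phi\log|1+\zeta|$. Let $\rho^2=\frac14-ab$ with $\rho_1=\Re\rho\ge0$, and put $c=\frac12+\rho$, $c'=\frac12-\rho$. The polynomial $aX^2+X+b$ has roots $-c/a$ and $-c'/a$, and $|c'|^2\le|cc'|=|ab|\le|a|^2$. Jensen's formula gives
\[
J=\log\max(|a|,|c|).
\]
When $p=0$ we have $b=\bar a$, and $J$ equals
\[
\varphi(v)=\log\frac{1+\sqrt{1-2v}}2\quad(v\le\tfrac12),\qquad \varphi(v)=\frac12\log\frac v2\quad(v\ge\tfrac12).
\]
In particular, $G(\sigma)=\E\varphi(v)$.

\emph{Step 2: two lower bounds.} We claim that
\begin{equation}\label{two}
J\ge J_1(p):=\frac12\log\Big(\frac v2+\sqrt{\frac{pv}2}\Big),\qquad J\ge J_2(p):=\log\frac{1+\sqrt{1-2v+4pv}}2 ,
\end{equation}
the second whenever its radicand is nonnegative. The second follows from $|c|\ge\frac12+\rho_1$ and $4\rho_1^2\ge4\Re(\rho^2)=1-2v+4pv$. For the first, put $w=|c|^2+|c'|^2=\frac12+2|\rho|^2$. Then
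\[
|c|^2-|c'|^2=2\rho_1,\qquad 2pv=v-w+4\rho_1^2 .
\]
If $v\le w$, then $2|c|^2-v=w-v+2\rho_1\ge\sqrt{2pv}$. If $v>w$, then $v+w\ge1$, and
\[
(2|a|^2-v)^2=v^2-4|cc'|^2=v^2-w^2+4\rho_1^2\ge2pv .
\]
Since $2|a|^2\ge v$, this proves \eqref{two}.

\emph{Step 3: a bound affine in $p$.} Put $\psi(v)=0.3\,v\,\mathbf 1_{\{v\le1\}}$. We show that
\begin{equation}\label{aff}
J\ge\ell(p):=(1-p)\varphi(v)+p\,\psi(v).
\end{equation}
Both $J_1$ and $J_2$ are concave in $p$, so it suffices to compare at the ends of intervals. We use
\[
\log\frac{1+\sqrt{1+2v}}2\ge0.3v\quad(0\le v\le1),\qquad \log\frac{1+\sqrt v}{\sqrt2}\ge0.3v\quad(\tfrac12\le v\le1).
\]
These hold because the left sides are concave, with end values $0$, $0.311\ldots$ and $0.188\ldots$, $0.346\ldots$, respectively. The first says that $J_2(1)\ge\ell(1)$, and the second that $J_1(\frac12)\ge\ell(\frac12)$.

If $v\le\frac12$, then $J_2(0)=\ell(0)$, so $J_2\ge\ell$ on $[0,1]$. If $v>1$, then $J_1(0)=\ell(0)$ and $J_1(1)>0=\ell(1)$, so $J_1\ge\ell$ on $[0,1]$. If $\frac12<v\le1$, then $J_1(0)=\ell(0)$, so $J_1\ge\ell$ on $[0,\frac12]$. In this last case $\varphi(v)\le-\frac12\log2<-0.3$, so $J_2(\frac12)=0>\ell(\frac12)$ and $J_2\ge\ell$ on $[\frac12,1]$. This proves \eqref{aff}.

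\emph{Step 4: averaging over $v$.} We claim that
\begin{equation}\label{int}
-\int_0^t\varphi(v)\,dv\le\tfrac12\min(t,1)^2,\qquad t\ge0 .
\end{equation}
For $t\ge\frac12$, direct integration shows that the left side is $\frac12(t\log(2/t)+t-1)$. Its maximum is $\frac12$, attained at $t=2$. It is also at most $t^2/2$, because $t\log(2/t)\le2/e<\frac34\le t^2-t+1$. On $[0,\frac12]$ the function $-\varphi$ is convex and vanishes at zero. Hence $-t^{-2}\int_0^t\varphi$ is nondecreasing there, and \eqref{int} follows from the case $t=\frac12$.

By \eqref{int}, $\int_0^t(\psi+0.3\varphi)\,dv\ge0$ for all $t$. An exponential law is a mixture of uniform laws on intervals $[0,t]$, so $\E\psi(v)\ge-0.3\,G(\sigma)$. Since $\psi\geq0$, we get $\E\psi(v)\ge0.3\,G(\sigma)^-$. Taking expectations in \eqref{aff} completes the proof.
\end{proof}

\begin{lemma}\label{stable}
Let $\beta=0$ and $z\in\R^d\setminus\{0\}$, and let $f:[0,\tau]\to\R^d$ be bounded, measurable and not a.e.\ zero. Then
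\begin{equation}\label{key}
\E\log\Big|z+\int_0^\tau f\,dL\Big|^2\ge\log\Big(z^\top\big(I-(1-q)\Sigma(f)\big)z\Big).
\end{equation}
\end{lemma}

\begin{proof}
We may take $|z|=1$. Put $p=1-z^\top\Sigma(f)z$, $\sigma_S^2=\tr Q_f$ and $p_S=1-z^\top Q_fz/\sigma_S^2$. By Lemma \ref{mix},
\[
\E[p_S\mid\sigma_S]=p,\qquad \bar G:=\E G(\sigma_S)=\E\log\Big|1+\int_0^\tau|f|\,dL\Big|\ge-C .
\]
Apply Lemma \ref{gauss} conditionally on $S$. Its bound is affine in $p_S$, and $\E[G(\sigma_S)^-]\ge\bar G^-$. Therefore
\[
\E\log\Big|z+\int_0^\tau f\,dL\Big|\ge(1-p)\bar G+0.3\,p\,\bar G^-\ge\min\{0,\,-C+1.3\,Cp\}.
\]
Half the right side of \eqref{key} is nonpositive and equals
\[
\tfrac12\log\big(q+(1-q)p\big)=-C+\tfrac12\log\big(1+(e^{2C}-1)p\big)\le-C+1.3\,Cp .
\]
In the last step we used $C<1/4$ and $e^y-1\le1.3y$ for $0\le y\le\frac12$.
\end{proof}

The matrix $\Sigma(f)$ depends on the control. The next lemma replaces it by one matrix that serves all controls. The Schur product step in its proof is due to Bapat and Sunder \cite{BS}.

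\begin{lemma}\label{dom}
Let $\mathcal E$ be an $m$-dimensional space of continuous functions $[0,\tau]\to\R^d$. There is a symmetric matrix $R$ with $0\le R\le I$ and $\tr R\le m$ such that $\Sigma(f)\le R$ for all $f\in\mathcal E\setminus\{0\}$.
\end{lemma}

\begin{proof}
Let $\mathcal K=\{R:0\le R\le I,\ \tr R\le m\}$. For $Y\ge0$, let $\kappa(Y)$ be the sum of the $m$ largest eigenvalues of $Y$, or of all of them if there are fewer. Then $\kappa(Y)=\max_{R\in\mathcal K}\tr(RY)$, for matrices of any size. Apply the minimax theorem to $\tr(RY)-c$, where $R\in\mathcal K$ and $(Y,c)$ ranges over the closed convex hull of the pairs $(zz^\top,z^\top\Sigma(f)z)$ with $|z|=1$. It remains to prove, for every finite family $z_i\in\R^d$, $f_i\in\mathcal E\setminus\{0\}$, that
\begin{equation}\label{dual}
\sum_iz_i^\top\Sigma(f_i)z_i\le\kappa\Big(\sum_iz_iz_i^\top\Big).
\end{equation}

Fix a path of $S$ on which all $\tr Q_{f_i}$ are positive, and work in $L^2(dS;\R^d)$. Let $\Pi$ be the orthogonal projection onto the image of $\mathcal E$, so that $\rank\Pi\le m$. Choose scalar functions $\phi_i$ of norm one with $\|z_i^\top f_i\|=\langle f_i,\phi_iz_i\rangle$. Then
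\[
\frac{z_i^\top Q_{f_i}z_i}{\tr Q_{f_i}}=\frac{\langle f_i,\phi_iz_i\rangle^2}{\|f_i\|^2}\le\|\Pi(\phi_iz_i)\|^2 .
\]
Let $Z$ and $X$ be the Gram matrices of the $z_i$ and of the $\phi_i$. The Gram matrix of the functions $\phi_iz_i$ is the entrywise product $Z\circ X$. Hence $\sum_i\|\Pi(\phi_iz_i)\|^2\le\kappa(Z\circ X)$.

If $0\le R'\le I$ and $\tr R'\le m$, the Schur product theorem gives $0\le R'\circ X\le I\circ X=I$, and $\tr(R'\circ X)\le m$. Thus $\tr(R'(Z\circ X))=\tr((R'\circ X)Z)\le\kappa(Z)$. It follows that
\[
\sum_i\frac{z_i^\top Q_{f_i}z_i}{\tr Q_{f_i}}\le\kappa(Z)=\kappa\Big(\sum_iz_iz_i^\top\Big).
\]
Taking expectations and using Lemma \ref{mix} gives \eqref{dual}.
\end{proof}

For positive definite $P,P'$, say that $P'$ \emph{precedes $P$ over time $\tau$} if
\[
\E\log\Big|e^{A\tau}x+\int_0^\tau e^{As}Bu\,dL(s)\Big|_P\ge\log|x|_{P'}\qquad\text{for all }x\ne0,\ u\in\R^m .
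\]

\begin{lemma}\label{chain}
Fix a schedule and an infinite set of integers $N$ on which $N/t_N$ is bounded. For each such $N$, let $P^N_0,\dots,P^N_N=I$ be deterministic matrices such that $P_k^N$ precedes $P^N_{k+1}$ over time $t_{k+1}-t_k$. Suppose that $\liminf_N(2t_N)^{-1}\log\|P_0^N\|\ge\lambda$. Then there is a hyperplane such that $\chi(x)\ge\lambda$ a.s.\ for every $x_0$ outside it and every feedback.
\end{lemma}

\begin{proof}
Pass to a subsequence on which unit top eigenvectors $e_N$ of $P_0^N$ converge to some $e$. Let $e^\top x_0\ne0$. Given $\mathcal F_{t_k}$, the state $x(t_{k+1})$ has the law of the vector in the last display, with $x=x(t_k)$ and $u=u_k$. By Lemma \ref{var} and induction it is a.s.\ nonzero.

Subtract from each $\log|x(t_{k+1})|_{P^N_{k+1}}$ its conditional mean, and let $M_N$ be the sum of these martingale differences over $k<N$. Lemma \ref{var} gives $\E M_N^2=O(N)$, uniformly in the matrices and in the feedback. Summing over $k$, we get
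\[
\log|x(t_N)|\ge\log|x_0|_{P_0^N}+M_N\ge\tfrac12\log\|P_0^N\|+\log|e_N^\top x_0|+M_N .
\]
Since $M_N/t_N\to0$ in $L^2$, it tends to zero a.s.\ along a further subsequence. The assertion follows.
\end{proof}

The last lemma supplies the gain. It uses the modified Riccati map of Sinopoli et al.\ \cite{Sin} and the usual fixed point argument of Perron--Frobenius theory.

\begin{lemma}\label{ric}
Let $F$ be invertible and $0<\eta<1$. Suppose that $|\det F_V|\,\eta^{\rank B_V}<1$ for every nonzero $F^\top$-invariant subspace $V$. Then there are $P>0$ and a projection $\Pi$ onto the range of $B$ such that, in the operator norm of $|\cdot|_P$,
\[
\|(I-\Pi+\epsilon\Pi)F\|_P\le\max(1,|\epsilon|/\eta)\qquad\text{for all }\epsilon\in\R .
\]
\end{lemma}

\begin{proof}
For $P\ge0$ define $\mathcal M(P)$ by
$|x|^2_{\mathcal M(P)}=\eta^2|Fx|_P^2+(1-\eta^2)\min_u|Fx+Bu|_P^2$.
If $P>0$ and $\Pi$ is the $P$-orthogonal projection onto the range of $B$, this equals $|(I-\Pi)Fx|_P^2+\eta^2|\Pi Fx|_P^2$. So it suffices to find $P>0$ with $\mathcal M(P)\le P$.

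For $\varepsilon>0$, normalize $\mathcal M(P)+\varepsilon I$ to have trace one. This defines a continuous self-map of the compact convex set $\{P:\tr P=1,\ P\ge\varepsilon(\|F\|^2+n\varepsilon)^{-1}I\}$. Brouwer's theorem gives $\mathcal M(P_\varepsilon)+\varepsilon I=\nu_\varepsilon P_\varepsilon$. If some $\nu_\varepsilon\le1$, we are done.

Otherwise, let $P$ be a limit point of $P_\varepsilon$ as $\varepsilon\to0$. Passing to the limit for each fixed $x$ and $u$ gives $P\le\mathcal M(P)\le F^\top PF$. Hence $F^{-1}\ker P=\ker P$, and $V=(\ker P)^\perp\neq0$ is $F^\top$-invariant. With $P_V=U^\top PU>0$, the inequality $P\le\mathcal M(P)$ becomes
\[
P_V\le F_V^\top P_V^{1/2}\big(I-(1-\eta^2)\Pi_V\big)P_V^{1/2}F_V ,
\]
where $\Pi_V$ is the orthogonal projection onto the range of $P_V^{1/2}B_V$. Taking determinants gives $|\det F_V|\,\eta^{\rank B_V}\ge1$, a contradiction.
\end{proof}

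\begin{theorem}\label{main}
Let $1<\alpha\le2$, and let $A$ and $B$ be arbitrary.

(i) For every $\beta$, every $r>0$ and every $\lambda>\Lambda(r)$, there are a periodically repeated schedule of rate at most $r$, a matrix $K$, and a periodic sequence $K_k\in\{0,K\}$ such that $u_k=K_kx(t_k)$ gives
\[
\limsup_{t\to\infty}\frac1t\log|x(t)|<\lambda\quad\text{a.s.}\qquad\text{for every }x_0 .
\]

(ii) Assume \eqref{H}, and fix a schedule of rate at most $r$, where $0\le r<\infty$. Then for every $x_0$ outside a proper subspace of $\R^n$ and every feedback,
\[
\limsup_{t\to\infty}\frac1t\log|x(t)|\ge\Lambda(r)
\]
with positive probability. The probability is one if $\beta=0$ or $\rank B=n$.
\end{theorem}

\begin{proof}
(i) Choose $c\in(0,C)$ and $\lambda'<\lambda$ such that
\begin{equation}\label{slack}
\tr A_V-rc\rank B_V<\lambda'\dim V
\end{equation}
for all nonzero $A^\top$-invariant $V$. Choose $b$ with $\E\log|1+bL(1)|\le-c$. Let $L_i$ be independent copies of $L$, and put $\epsilon_N=\prod_{i=1}^N(1+bL_i(1))$. By the $L^1$ law of large numbers, $\E(\log|\epsilon_N|+cN)^+=o(N)$. Fix $N$ so large that
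\begin{equation}\label{N}
2c+\E(\log|\epsilon_N|+cN)^+<(\lambda-\lambda')N/r .
\end{equation}
Choose $T\in[(N+1)/r,(N+2)/r]$ such that distinct eigenvalues of $A$ give distinct eigenvalues of $e^{AT}$. Then $A$ is a real polynomial in $e^{AT}$, so their transposes have the same invariant subspaces. By \eqref{slack}, Lemma \ref{ric} applies to $F=e^{(A-\lambda'I)T}$ and $\eta=e^{-rcT}$. Let $P$ and $\Pi$ be as in that lemma.

For $0<\Delta<T/N$, choose $K$ with $BK=b\Delta^{-1/\alpha}\Pi$. In the period $[jT,(j+1)T)$, use gain $0$ at time $jT$ and gain $K$ at the $N$ times $(j+1)T-i\Delta$, $i=N,\dots,1$. The rate is $(N+1)/T\le r$. We have $x((j+1)T)=\Phi_jx(jT)$ with i.i.d.\ matrices $\Phi_j$. By self-similarity,
\[
\Phi_0\overset d=X_N\cdots X_1e^{A(T-N\Delta)},\qquad X_i=e^{A\Delta}+b\int_0^1e^{A\Delta(1-s)}\,dL_i(s)\;\Pi .
\]
As $\Delta\to0$, $X_i\to I+bL_i(1)\Pi$ in $L^1$, because $\alpha>1$. By independence and $\Pi^2=\Pi$, the product converges in $L^1$ to $(I-\Pi+\epsilon_N\Pi)e^{AT}$. The function $\log^+$ is Lipschitz, so Lemma \ref{ric} and \eqref{N} give
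\[
\lim_{\Delta\to0}\E\log^+\big(e^{-\lambda'T}\|\Phi_0\|_P\big)\le\E(\log|\epsilon_N|+rcT)^+<(\lambda-\lambda')T .
\]
Fix $\Delta$ so small that the expectation on the left is less than $(\lambda-\lambda')T$. The strong law of large numbers gives $\limsup_j(jT)^{-1}\log|x(jT)|<\lambda$ a.s.

Finally, $\sup_{jT\le t\le(j+1)T}|x(t)|\le Y_j|x(jT)|$, where the $Y_j$ are i.i.d.\ and integrable by Doob's $L^p$ inequality with $1<p<\alpha$. The Borel--Cantelli lemma gives $\log^+Y_j=o(j)$ a.s. This proves (i).

(ii) Restrict $N$ to a sequence on which $N/t_N$ converges to the rate. Let $V$ attain the maximum in \eqref{Lambda}, and put $d=\dim V$ and $\tau_k=t_{k+1}-t_k$.

\emph{Case $\beta=0$.} We work with the pair $(A_V,B_V)$. Given $P>0$ and $\tau>0$, apply Lemma \ref{dom} to the space of functions $s\mapsto P^{1/2}e^{A_Vs}B_Vu$, which has dimension $\rank B_V$. By Lemma \ref{stable},
\[
P'=e^{A_V^\top\tau}P^{1/2}\big(I-(1-q)R\big)P^{1/2}e^{A_V\tau}
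\]
precedes $P$ over time $\tau$. (When $B_Vu=0$, the required inequality follows from $R\ge0$.) By strict convexity,
\begin{equation}\label{amgm}
1-(1-q)t\ge q^t\quad(0\le t\le1),\qquad\text{with equality only at }t=0,1 .
\end{equation}
Applying this to the eigenvalues of $R$ gives $\det P'\ge e^{2\tau\tr A_V}q^{\rank B_V}\det P$. Iterate backwards from $P_N^N=I$. Then
\[
\frac{\log\|P_0^N\|}{2t_N}\ge\frac{\log\det P_0^N}{2d\,t_N}\ge\frac1d\Big(\tr A_V-\frac N{t_N}\,C\rank B_V\Big).
\]
Lemma \ref{chain} gives $\chi(x)\ge\Lambda(r)$ a.s.\ whenever $U^\top x_0$ is outside a hyperplane.

\emph{Case $\rank B=n$.} Here $\Lambda(r)=s(A)-rC$. Let $l\in\mathbb C^n\setminus\{0\}$ satisfy $l^\top A=\nu l^\top$ with $\Re\nu=s(A)$. Put $w_k=l^\top x(t_k)$ and suppose $w_0\ne0$. Then $w_{k+1}=e^{\nu\tau_k}w_k(1+\zeta_k)$. Given $\mathcal F_{t_k}$, the variable $\Re\zeta_k$ is the integral of a deterministic real function against $L$. Since $|1+\zeta_k|\ge|1+\Re\zeta_k|$, Lemmas \ref{var} and \ref{cap}(i) give
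\[
\log|w_N|\ge\log|w_0|+s(A)t_N-CN+M_N,\qquad \E M_N^2=O(N).
\]
We conclude as in Lemma \ref{chain}.

\emph{Case $\rank B=1$.} We may take $m=1$. Consider $d$ solutions $x^1,\dots,x^d$ driven by the same $L$, each with its own feedback. Let $Y_k$ have columns $U^\top x^i(t_k)$, and suppose that $Y_0$ is invertible. Then $Y_{k+1}=e^{A_V\tau_k}Y_k+\xi_k\mathbf u_k^\top$, where $\mathbf u_k$ lists the $d$ controls and $\xi_k=\int_{t_k}^{t_{k+1}}e^{A_V(t_{k+1}-s)}B_V\,dL(s)$. Hence
\[
\det Y_{k+1}=e^{\tau_k\tr A_V}(1+\zeta_k)\det Y_k,\qquad \zeta_k=\mathbf u_k^\top Y_k^{-1}e^{-A_V\tau_k}\xi_k ,
\]
and $\zeta_k=0$ if $B_V=0$. As before,
\[
\log|\det Y_N|\ge\log|\det Y_0|+t_N\tr A_V-CN\rank B_V+M_N,\qquad \E M_N^2=O(N).
\]
Hadamard's inequality gives $\max_i\chi(x^i)\ge\Lambda(r)$ a.s. Therefore the initial values from which some feedback achieves $\chi(x)<\Lambda(r)$ a.s.\ cannot span $\R^n$.
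\end{proof}

\begin{corollary}\label{cor}
Assume \eqref{H} and $s(A)\ge0$, and let $0\le r<\infty$. A stabilizing schedule of rate at most $r$ exists if and only if $(A,B)$ is stabilizable and
\[
r>r^*:=\frac{H(A,B)}C,\qquad H(A,B)=\max_{V:\,B_V\ne0}\frac{\tr A_V}{\rank B_V}.
\]
For a stabilizable pair, $r^*=h(A)/C$ if $\rank B=1$, and $r^*=s(A)/C$ if $\rank B=n$.
\end{corollary}

\begin{proof}
Since $\Lambda(0)=s(A)\ge0$, Theorem \ref{main} shows that such a schedule exists exactly when $\Lambda(r)<0$. This means that $\tr A_V<rC\rank B_V$ for all $V$. For the subspaces with $B_V=0$ this is the Hautus test for stabilizability. For the others it says that $r>r^*$. The special cases follow because $\tr A_V$ is the sum of the real parts of $\dim V$ eigenvalues of $A$, and the relevant eigenvalues can be selected by the choice of $V$.
\end{proof}

\begin{remark}
(i) Suppose that $A$ has simple eigenvalues, $s(A)>0$, and $B$ is generic with $m\le n$ columns. There are finitely many $V$, and $\rank B_V=\min(m,\dim V)$ for each. Hence $H(A,B)=\max\{s(A),h(A)/m\}$.

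(ii) For $\beta=0$, extra noise sources do not lower the rate. Replace $Bu_k\,dL$ by a finite sum $\sum_jBu_{k,j}\,dL_j$ with independent copies $L_j$ of $L$. The noise in one step then has the law of $\int f\,dL$, where $f$ is the concatenation of the individual integrands $f_j$. The matrix $\Sigma(f)$ is a convex combination of the $\Sigma(f_j)$, so it is still at most $R$, and the proof of Theorem \ref{main}(ii) is unchanged.
\end{remark}

The schedules in Theorem \ref{main}(i) place the observations in clusters. We now show that equal spacing really is worse.

\begin{theorem}\label{equi}
Let $\beta=0$ and $m=1$, and let $(A,B)$ be stabilizable. Let $\tau^*$ be the supremum of the $\tau$ for which $t_k=k\tau$ is stabilizing, with $\sup\emptyset=0$.

(i) If $A$ has at least two eigenvalues with positive real part, counted with multiplicity, then $\tau^*<1/r^*$.

(ii) Let $A=\left(\begin{smallmatrix}\theta&-\omega\\ \omega&\theta\end{smallmatrix}\right)$ and $B=(1,0)^\top$, with $\theta>0$ and $\omega\ne0$. Then $r^*=2\theta/C$ for every such $\omega$, but $\tau^*\to0$ as $\omega\to\infty$.
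\end{theorem}

\begin{proof}
(i) Pass to $(A_V,B_V)$, where $V$ is the spectral subspace of $A^\top$ for the eigenvalues with positive real part. Thus we may assume that $n\ge2$, that $(A,B)$ is controllable, and that all eigenvalues have positive real part. Put $\tau_0=1/r^*=C/\tr A$. By Corollary \ref{cor}, it suffices to exclude a sequence of stabilizing periods $\tau_j\to\tau_0$.

For a nonzero $P\ge0$, let $f_P(s)=P^{1/2}e^{As}B$ on $[0,\tau]$. By controllability, $\Sigma(f_P)$ is defined and has the same range as $P$. Put
\begin{align*}
\mathcal R_\tau(P)&=e^{A^\top\tau}P^{1/2}\big(I-(1-q)\Sigma(f_P)\big)P^{1/2}e^{A\tau},\\
\delta_\tau(P)&=2C+\log\det\big(I-(1-q)\Sigma(f_P)\big),\qquad g_\tau(P)=\log\tr\mathcal R_\tau(P).
\end{align*}
These are jointly continuous in $(\tau,P)$, and $\mathcal R_\tau$ is positively homogeneous of degree one. By \eqref{amgm}, $\delta_\tau\ge0$, with equality exactly when $\rank P=1$. By Lemma \ref{stable}, $\mathcal R_\tau(P)$ precedes $P$ when $P>0$.

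The map $\mathcal R_\tau/\tr\mathcal R_\tau$ acts continuously on the compact set $\{P\ge0:\tr P=1\}$. Let $\pi_\tau$ be a weak limit of the empirical measures of the orbit of $I/n$. This measure is invariant. The inequality $\det\mathcal R_\tau^N(I)\le(\tr\mathcal R_\tau^N(I))^n$ gives
\[
2\tau\tr A-2C+\int\delta_\tau\,d\pi_\tau\le n\int g_\tau\,d\pi_\tau .
\]
The integral on the right is a subsequential limit of $N^{-1}\log\|\mathcal R^N_\tau(I)\|$. By Lemma \ref{chain}, it is nonpositive if $\tau$ is stabilizing.

Let $\pi$ be a weak limit point of the $\pi_{\tau_j}$. It is invariant for the parameter $\tau_0$, and
\[
0\le\int\delta_{\tau_0}\,d\pi\le n\int g_{\tau_0}\,d\pi\le0 .
\]
So $\pi$ is carried by matrices of rank one. For these, $\mathcal R_{\tau_0}(P)=q\,e^{A^\top\tau_0}Pe^{A\tau_0}$. By invariance,
\[
0=N\int g_{\tau_0}\,d\pi=\int\log\tr\mathcal R_{\tau_0}^N(P)\,d\pi\le-2CN+2\log\|e^{A\tau_0N}\| .
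\]
Letting $N\to\infty$ gives $s(A)\ge C/\tau_0=\tr A$. This is impossible when $n\ge2$.

(ii) The value of $r^*$ comes from Corollary \ref{cor}, which also bounds all stabilizing periods by $C/(2\theta)$. Suppose that $\omega_j\to\infty$, with stabilizing periods $\tau_j\to\tau>0$. Write $A_j$ for the corresponding matrices and put $\zeta_j=\int_0^{\tau_j}e^{A_js}B\,dL(s)$. Averaging over the fast rotation in the characteristic function shows that $\zeta_j$ converges in law to a nonzero rotation-invariant stable vector $\zeta$.

There are unit vectors $z_j$ and real numbers $b_j$ with $\E\log|z_j+b_j\zeta_j|<-\theta\tau_j/2$. Indeed, otherwise Lemma \ref{chain} with $P_k^N=e^{\theta\tau_j(N-k)}I$ would give $\chi(x)\ge\theta/2$. By \eqref{L2}, applied to each coordinate, the $b_j$ are bounded and the logarithms are uniformly integrable. Along a subsequence $(z_j,b_j)\to(z,b)$, and $\E\log|z+b\zeta|\le-\theta\tau/2$. But rotation invariance and Jensen's formula give $\E\log|z+b\zeta|=\E\log\max(1,|b\zeta|)\ge0$. This contradiction completes the proof.
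\end{proof}

\begin{remark}
For $\beta\ne0$ and $1<\rank B<n$, we have proved only part (i) of Theorem \ref{main}. We have not computed $\tau^*$ in Theorem \ref{equi}. The lower bounds concern deterministic observation times and controls held constant between them. They make no assertion about state-dependent observation times.
\end{remark}

\section{Numerical examples}

We evaluate the formulas for Brownian noise, where $1/C\approx4.076$. The scalar equation $\dot x=\theta x$ needs more than $\theta/C$ observations per unit time, whatever the gain and the schedule. For $\theta=0.3$, no sampling period above $0.818$ is stabilizing.

Now let $A=\operatorname{diag}(4,3,2)$. The invariant subspaces are the coordinate subspaces. So $H(A,B)$ is the largest ratio of a sum of diagonal entries to the rank of the corresponding rows of $B$.
\begin{center}
\begin{tabular}{lccc}
\hline
rows of $B$ & critical modes & $H(A,B)$ & $r^*$\\
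\hline
$(1),(1),(1)$ & $4,3,2$ & $9$ & $36.68$\\
$(1,0),(1,0),(0,1)$ & $4,3$ & $7$ & $28.53$\\
$(1,0),(0,1),(1,1)$ & $4,3,2$ & $9/2$ & $18.34$\\
$(1,0,0),(0,1,0),(0,0,1)$ & $4$ & $4$ & $16.30$\\
\hline
\end{tabular}
\end{center}
The second and third systems are both controllable and have the same spectrum and number of inputs, yet their minimal rates differ. For the third, the optimal exponent is $\Lambda(r)=\max\{4-Cr,\ 3-\frac23Cr\}$. The fastest mode determines it when $Cr<3$, and the growth of volume determines it when $Cr>3$.

\end{document}
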